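# A LOCALLY CONVERGENT LOGARITHMIC-MEMORY METHOD FOR NONLINEAR WEAKLY CONSTRAINED VARIATIONAL DATA ASSIMILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a locally optimal trajectory of a nonlinear hidden Markov model with model error can be computed while storing only logarithmically many states. We assume that the objective is strongly convex, with Lipschitz second derivatives, on a tube around a first guess that a forward recursion can regenerate. The solution must lie in the inner half of the tube. Let $N$ be the number of time steps, $\kappa$ a bound on the conditioning, $\epsilon$ the accuracy relative to the tube radius, and $K=\sqrt\kappa\log_2(2/\epsilon)$. For every $\delta>0$, our matrix-free method stores $O(\log K)$ state vectors and performs $O(NK^{1+\delta})$ single-step operations. Optimal full-memory gradient methods perform order $NK$. The constants depend only on $\delta$ and on the product of the tube radius and the Lipschitz constant. The method tolerates errors in its basic steps that are below the target accuracy by a fixed power of $K$. It combines a hierarchical preconditioner that is recomputed on demand with a nonlinear refinement that needs no stored linearization trajectory.

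**Key words.** data assimilation, weak-constraint 4D-Var, checkpointing, nested dissection, iterative refinement, stability

**AMS subject classifications.** 65K10, 65Y20, 65F08, 62M20

## 1. Introduction.

Variational data assimilation selects the trajectory that best balances a dynamical model against measurements. When the model is imperfect, the standard description [18] is

$$x_0=x_B+\eta_B,\qquad x_{j+1}=M_j(x_j)+\eta_j,\qquad y_j=H_j(x_j)+\varepsilon_j, \tag{1.1}$$

where $x_j\in\mathbb R^J$ and the errors are independent centered Gaussians with covariances $Q_B$, $Q_j$, and $R_j$. The most probable trajectory minimizes

$$\Gamma(x_{0:N})=\sum_{j=0}^{N-1}f_j(x_j,x_{j+1}),\qquad f_j=\tfrac12|x_{j+1}-M_j(x_j)|^2_{Q_j^{-1}}+\tfrac12|y_j-H_j(x_j)|^2_{R_j^{-1}}, \tag{1.2}$$

with the background term added to $f_0$ and the last observation term added to $f_{N-1}$. We call $f_j$ a *stage function*.

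Without model error, $x_0$ is the only unknown, and Griewank's checkpointing [8] evaluates gradients with $O(\log N)$ stored states. With model error, one iterate already consists of $N+1$ states. Our question is whether logarithmic storage is still possible, stably and at nearly the full-memory cost.

Anitescu, Zeng, and Constantinescu [1] removed the need to store the trajectory by running the optimality conditions as a forward recursion. That recursion can grow exponentially. Xu and Anitescu [19], whose paper is our starting point, restart it at checkpoints. Their storage is at best of order $\sqrt N$. Their stability theorem concerns shooting intervals of fixed length, for which the storage is proportional to $N$.

Later work uses the decay of sensitivity in time to split the horizon into overlapping windows [13, 16, 20]. For condition number $\kappa$ and accuracy $\epsilon$, the worst-case overlap is about

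$$K=\sqrt\kappa\,\log_2(2/\epsilon) \tag{1.3}$$

steps [5], so a window holds order $\min\{N,K\}$ states. This is the smallest storage that we know of among published matrix-free methods with a stability guarantee. Forward–backward smoothing can be checkpointed [3], but even for a linear model each checkpoint contains a $J\times J$ matrix. Time-parallel solvers [9] distribute the trajectory among processors, and general space-efficient linear solvers [12] use space at least proportional to the number of unknowns.

Nonlinearity adds an obstacle that a low-memory linear solver does not remove. Each Newton step is linearized about the preceding iterate. If that iterate is recomputed whenever it is needed, the costs of successive steps multiply.

We prove that the nonlinear problem can be solved with $O(\log K)$ stored states and $O(NK^{1+\delta})$ operations, for any fixed $\delta>0$ (Theorem 5.2). Like the analysis of [19], the result is local. We require strong convexity and Lipschitz second derivatives on a tube around a regenerable first guess, and the constants depend on the tube radius times the Lipschitz constant. We need neither invertibility of $\nabla M_j$ nor observability on short intervals.

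The method has two parts. The first is a preconditioner on a tree of checkpoints, defined by a recursion in both the height of a node and the accuracy at that node. It draws on nested dissection [6], polynomial acceleration of multilevel preconditioners [2], and chains of shifted matrices [11]. The two-index recursion was suggested by Parys's algorithm for parity games [15].

The second part is a nested minimization on the same tree; nesting is used to save memory in a different setting in [4]. We reach high accuracy by magnifying the residual, solving the resulting *nonlinear* problem to low accuracy, and interpolating. This is related to scaled iterative refinement [7] and to Jacobian-free Newton methods [10]. Second derivatives are evaluated only along the first guess.

Section 2 states the assumptions and reduces the problem to a convex one on a window. Section 3 constructs the preconditioner, and Section 4 gives the nonlinear recursion. Section 5 proves the bounds on storage, work, and error growth. Limitations are collected in Section 6.

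## 2. Nested checkpointing approach.

We write $|\cdot|$ for the Euclidean norm, $B[v]=v^TBv$, and $x_{j:j+1}=(x_j,x_{j+1})$. A sum of $2J\times2J$ stage matrices means the block tridiagonal matrix assembled from them.

The first guess is given by $\bar x_0$ and a recursion $\bar x_{j+1}=\mathcal F_j(\bar x_j)$ that returns the same values whenever it is run. Examples are a forecast, a nudged forecast, and an explicit formula. An *operation* is one of the following:

- a step of this recursion;
- an evaluation of $f_j$ or $\nabla f_j$;
- a product of a vector with $\nabla^2f_j(\bar x_{j:j+1})$ or with a stage matrix $D_j$ or $A_j$ introduced below;
- an inner product or linear combination of two state vectors.

The observations are read-only input, and the computed states are written in order to write-only output. *Storage* is the number of state vectors held at one time. We hold a proportional number of scalars. The constants in our assumptions are known to the algorithm.

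ASSUMPTION 2.1. *There are symmetric matrices $D_j$, with norms $\|\xi\|_j=D_j[\xi]^{1/2}$, and numbers $\kappa\ge1$, $r>0$, $L\ge0$ such that the following hold on the balls $\mathcal B_j=\{\xi:\|\xi-\bar x_{j:j+1}\|_j\le2r\}$.*

(a) $\kappa^{-1}\mathrm{Id}\preceq D_j\preceq\mathrm{Id}$ and $\|\nabla^2f_j(\bar x_{j:j+1})\|\le1$.

(b) $f_j$ is $C^2$ on $\mathcal B_j$, and $|(\nabla^2f_j(\xi)-\nabla^2f_j(\xi'))[v]|\le L\|\xi-\xi'\|_j\|v\|_j^2$ there.

(c) $\sum_j\nabla^2f_j(\xi_j)\succeq\sum_jD_j$ for all choices of $\xi_j\in\mathcal B_j$.

(d) $\Gamma$ has a stationary point $x^*$ with $\|x^*_{j:j+1}-\bar x_{j:j+1}\|_j\le r$ for all $j$.

Part (a) is a normalization that defines $\kappa$. It is achieved by multiplying $\Gamma$ and the $D_j$ by a constant, which leaves $Lr$ unchanged. Corollary 5.3 will show that the assumption holds near every nondegenerate local minimizer of a smooth problem. Most of the analysis is carried out under a global assumption.

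ASSUMPTION 2.2. *The $f_j$ are $C^2$. There are symmetric stage matrices $A_j$ with $\|A_j\|\le1$ and $A=\sum_jA_j\succeq\kappa^{-1}\mathrm{Id}$, where $\kappa\ge1$, such that*

$$\chi^{-1}A\preceq\nabla^2\Gamma(x)\preceq A\qquad\text{for all }x.$$

*The Hessian of $\Gamma$ is $L_0$-Lipschitz, and the minimizer satisfies $\max_j|x_j^*-\bar x_j|\le\rho$.*

LEMMA 2.3. *Under Assumption 2.1 there are stage functions $\tilde f_j$, whose gradients cost $O(1)$ operations, that satisfy Assumption 2.2 with the same $x^*$ and $\kappa$ and with*

$$A_j=\nabla^2f_j(\bar x_{j:j+1}),\qquad\chi=(1+c_1Lr)^2,\qquad L_0=2c_1L,\qquad\rho=\sqrt\kappa\,r.$$

*Here $c_1$ is an absolute constant.*

*Proof.* Let $q_j$ be the quadratic Taylor polynomial of $f_j$ at $\bar x_{j:j+1}$, and put $s=\|\xi-\bar x_{j:j+1}\|_j^2/r^2$. Fix a smooth function $\beta$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Fix a smooth convex function $\pi$ that vanishes on $[0,1]$ and has $\pi'=1$ on $[2,\infty)$.

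In the norm $\|\cdot\|_j$, the $i$th derivative of $f_j-q_j$ on $\mathcal B_j$ is at most $L(2r)^{3-i}$ for $i\le2$. The $i$th derivative of $\beta(s)$ is $O(r^{-i})$ for $i\le3$. Hence the Hessian of $\beta(s)(f_j-q_j)$ is bounded by $c_0Lr$ and is $c_0L$-Lipschitz, with $c_0$ absolute. Define

$$f_j^\circ=q_j+\beta(s)(f_j-q_j)+c_0Lr^3\pi(s).$$

The last term is convex and has Hessian $2c_0LrD_j$ for $s\ge2$. Thus $\nabla^2f_j^\circ(\xi)$ dominates $\nabla^2f_j(\xi)$ if $s\le2$, and it dominates $A_j$ if $s\ge2$. By (c), the Hessian of $\sum f_j^\circ$ and the matrix $A$ both dominate $\sum D_j$.

In the norm $\|\cdot\|_j$, the difference $\nabla^2f_j^\circ-A_j$ is bounded by $c_1Lr$ and is $c_1L$-Lipschitz. Each of the two assembled matrices is therefore at most $1+c_1Lr$ times the other. Set $\tilde f_j=f_j^\circ/(1+c_1Lr)$. By (d), $x^*$ is stationary for $\sum\tilde f_j$, so it is the minimizer. ∎

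From here through Theorem 5.1, Assumption 2.2 is in force and $0<\epsilon\le1/2$, so that $K\ge2$. We pad the horizon as far as needed with $f_j=|x_j|^2/2$ for $j<0$ and $f_j=|x_{j+1}|^2/2$ for $j\ge N$. For these stages $A_j=\nabla^2f_j$, and for the new states $\bar x_j=x_j^*=0$.

A *window problem* minimizes $\Gamma$ over the interior states of an interval, with the two end states fixed at their values in $\bar x$. The next lemma is the classical decay argument of [5].

LEMMA 2.4. *The solution $x^W$ of a window problem satisfies $|x^W-x^*|\le4\chi\kappa\rho$, where the norm is taken over the interior. Moreover, $|x_j^W-x_j^*|\le\epsilon\rho/2$ whenever the distance from $j$ to both ends is at least*

$$\ell=1+\big\lceil\sqrt{2\chi\kappa}\,\ln(16\chi\kappa/\epsilon)\big\rceil.$$

*Proof.* Subtracting the optimality conditions gives $B(x^W-x^*)=c$ in the interior. The averaged Hessian $B$ is block tridiagonal with spectrum in $[(\chi\kappa)^{-1},2]$. The vector $c$ is supported next to the ends, and $|c|\le4\rho$. This gives the first bound.

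Chebyshev approximation provides a polynomial in $B$ of degree less than $\ell-1$ that is within $2\chi\kappa\exp(-(\ell-1)/\sqrt{2\chi\kappa})$ of $B^{-1}$. Its product with $c$ vanishes at distance $\ell$ or more from the ends. This gives the second bound. ∎

We use windows of $m^h$ stages, with $m\ge2$ and $h\ge1$, and divide them repeatedly into $m$ equal parts. An interval $I$ of *height* $l$ has $m^l$ stages. If $l\ge1$, it has $m$ children separated by a set $\Sigma=\Sigma_I$ of $m-1$ *checkpoints*. Its two ends form $\partial=\partial I$. A leaf is a single stage and has no checkpoints.

Fix $0<\delta\le1$. Constants denoted by $C$, and those in $O(\cdot)$, may depend on $\delta$, $\chi$, and $m$. The named constants $d,n,\lambda,\nu,C_*$ below do not depend on $m$, which is chosen last.

## 3. Recursive preconditioner evaluation.

In this section we construct coordinates in which $A$ is within a factor of two of the identity. The matrices that define them are never formed.

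DEFINITION 3.1. *Let $Z$ be a symmetric block matrix indexed by $\partial\cup\Sigma$, with $Z_{\Sigma\Sigma}\succ0$. A* boundary solve *for $Z$ takes end values $a$ and a load $b$. It returns the pair $(v,g)$ determined by $v_\partial=a$, $g=Zv$, and $g_\Sigma=b$.*

Put $Y=Z_{\Sigma\Sigma}^{-1}$, $X=-YZ_{\Sigma\partial}$, and $T=Z_{\partial\partial}+Z_{\partial\Sigma}X$. The solve returns $v_\Sigma=Xa+Yb$ and $g_\partial=Ta-X^Tb$, so it supplies products with $X$, $X^T$, $Y$, and $T$. For every $v$,

$$Z[v]=T[v_\partial]+Y^{-1}[v_\Sigma-Xv_\partial]. \tag{3.1}$$

Fix an integer $d\ge3$ with $2d+2\le(d^2/8)^{(1+\delta)/2}$, and put $\theta=4/d^2$.

LEMMA 3.2. *There is a polynomial $P$ of degree $d-1$, positive on $[0,1]$, such that $1\le s+1/P(s)\le1+3/d^2$ on $[0,1]$.*

*Proof.* Write $s=\cos^2\phi$ with $0<\phi\le\pi/2$. The function $\varrho(s)=(\cos\phi\,\sin d\phi)^2/(d\sin\phi)^2$ is a polynomial of degree $d$ in $s$, with $\varrho(1)=1$. Set $P=(1-\varrho)/(1-s)$, so that

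$$s+1/P-1=(1-s)\varrho/(1-\varrho).$$

With $u=d\phi$, we have $(1-s)\varrho\le d^{-2}\sin^2u$ and $\varrho\le u^{-2}\sin^2u<1$. It therefore suffices to show that $(u^{-2}+1/3)\sin^2u\le1$. This is clear for $u^2\ge3/2$. For smaller $u$ it follows from the series $\csc^2u=u^{-2}+1/3+\cdots$, whose coefficients are positive. The case $s=1$ follows by continuity. ∎

The next lemma converts a solver for an overestimate $Z$ of a matrix $W$ into an exact solver for a much closer overestimate.

LEMMA 3.3. *Let $W\preceq Z$ be symmetric with $W_{\Sigma\Sigma}\succ0$. There is a symmetric $Z'$ with*

$$W+d^{-2}(Z-W)\preceq Z'\preceq W+\theta(Z-W). \tag{3.2}$$

*A boundary solve for $Z'$ uses $d+1$ boundary solves for $Z$, $d$ products with $W$, and $O(m)$ further operations and stored states.*

*Proof.* Put $\Delta=(1-d^{-2})(Z-W)$, and let $G$ be $Z_{\Sigma\Sigma}^{-1}$ extended by zero. Since $0\preceq\Delta_{\Sigma\Sigma}\preceq Z_{\Sigma\Sigma}$, the matrix $B=\Delta^{1/2}G\Delta^{1/2}$ has spectrum in $[0,1]$. Define

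$$\tilde\Delta=\Delta^{1/2}P(B)\big(\mathrm{Id}+BP(B)\big)^{-1}\Delta^{1/2},\qquad Z'=Z-\tilde\Delta.$$

Lemma 3.2 gives $(1-3/d^2)\Delta\preceq\tilde\Delta\preceq\Delta$, which implies (3.2).

If $(v,g)$ comes from a solve for $Z$, then $\Delta v=(1-d^{-2})(g-Wv)$ costs one product with $W$. In particular, a product with $\Delta G$ costs one solve with zero end values and one product with $W$. Given $(a,b)$, proceed as follows.

1. Solve for $Z$ with data $(a,b)$ to obtain $v^0$, and form $\Delta v^0$.
2. Compute $y=P(\Delta G)\Delta v^0$ by Horner's rule.
3. Solve for $Z$ with data $(a,b+y_\Sigma)$ to obtain $(v,g)$, and return $(v,g-y)$.

Here $y=\Delta^{1/2}P(B)\Delta^{1/2}v^0$ and $v=v^0+Gy$. Hence $\Delta^{1/2}v=(\mathrm{Id}+BP(B))\Delta^{1/2}v^0$, and so $\tilde\Delta v=y$. It follows that $Z'v=g-y$, whose $\Sigma$ part is $b$. ∎

We now define matrices $Z_{I,k}$ for $k\ge0$, with Schur complements $T_{I,k}$ on $\partial I$. For a leaf $[j,j+1]$, let $Z_{I,0}=\mathrm{Id}$ and $Z_{I,k}=A_j$ for $k\ge1$. For any other interval, assemble

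$$W_{I,k}=\sum_{I'\text{ child of }I}T_{I',k}.$$

Set $Z_{I,0}=W_{I,0}=\operatorname{diag}(\mathrm{Id},2\mathrm{Id},\dots,2\mathrm{Id},\mathrm{Id})$. For $k\ge1$, let $Z_{I,k}$ be the result of Lemma 3.3 with $Z=Z_{I,k-1}$ and $W=W_{I,k}$.

For $e\ge0$, let $S_I(e)[v]$ be the minimum of the form $\sum_{[j,j+1]\subset I}(A_j+e\,\mathrm{Id})$ over trajectories on $I$ that equal $v$ on $\partial I\cup\Sigma_I$. The minimum exists because the principal submatrices of $A$ are positive definite. It is nondecreasing and concave in $e$.

LEMMA 3.4. *The construction is well defined. If $I$ has height $l$ and $e_{l,k}=2^{l+1}(2\theta)^k$, then*

$$S_I(0)\preceq W_{I,k}\preceq Z_{I,k}\preceq S_I(e_{l,k}),\qquad Z_{I,k}\preceq Z_{I,k-1}\quad(k\ge1),$$

*where $W_{I,k}$ is omitted for a leaf.*

*Proof.* We use induction on $l+k$. The cases $l=0$ and $k=0$ follow from $A_j\preceq\mathrm{Id}\preceq A_j+2\mathrm{Id}$.

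Let $l,k\ge1$. Taking Schur complements preserves order, so the induction hypothesis gives

$$S_I(0)\preceq W_{I,k}\preceq S_I(e_{l-1,k}),\qquad W_{I,k}\preceq W_{I,k-1}\preceq Z_{I,k-1}.$$

The $\Sigma\Sigma$ block of $S_I(0)$ is positive definite, so Lemma 3.3 applies. It gives $W_{I,k}\preceq Z_{I,k}\preceq Z_{I,k-1}$. By concavity and monotonicity, it also gives

$$Z_{I,k}\preceq(1-\theta)S_I(e_{l-1,k})+\theta S_I(e_{l,k-1})\preceq S_I(e_{l-1,k}+\theta e_{l,k-1})=S_I(e_{l,k}).\qquad∎$$

Let $k_*$ be the least integer with $e_{h,k_*}\le1/(2h\kappa)$, so that $1\le k_*=O(h+\log\kappa)$. Write $Z_I,W_I,X_I,Y_I$ for the matrices with $k=k_*$. For an increment $v=x-\bar x$ supported in the interior of the window, define

$$w_I=v_{\Sigma_I}-X_Iv_{\partial I},\qquad\|w\|^2=\sum_IY_I^{-1}[w_I], \tag{3.3}$$

where $I$ ranges over the intervals that are not leaves. The map $v\mapsto w$ is a bijection, inverted from the root downward.

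PROPOSITION 3.5. *We have $A[v]\le\|w\|^2\le2A[v]$. A boundary solve for $Z_I$ at height $l$ stores $O(h+\log\kappa)$ states and takes at most $Cm^l(8d+8)^h\kappa^{(1+\delta)/2}$ operations.*

*Proof.* Sum (3.1) over the tree. The terms $T$ telescope, and the one at the root vanishes, so

$$\|w\|^2=A[v]+\sum_I(Z_I-W_I)[v].$$

Each summand lies between $0$ and $(S_I(e)-S_I(0))[v]$, where $e=e_{h,k_*}$. Fix a height. Let $v'$ minimize $A$ among increments that agree with $v$ at all ends and checkpoints of the intervals of that height. Using $v'$ as a competitor in $S_I(e)$, we find that these intervals contribute at most

$$2e|v'|^2\le2e\kappa A[v']\le A[v]/h.$$

Summing over the $h$ heights proves the first claim.

Each call on $I$ receives the value of $\bar x$ at the left end and regenerates its values at the checkpoints in $m^l$ steps. The cost $t(l,k)$ of a solve therefore satisfies

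$$t(l,k)\le Cm^l+(d+1)\,t(l,k-1)+dm\,t(l-1,k),$$

with only the first term present if $l=0$ or $k=0$. Hence $t(l,k)\le Cm^l(2d+2)^{l+k}$. Minimality of $k_*$ gives $(d^2/8)^{k_*-1}\le4^{h+1}\kappa$. By the choice of $d$, it follows that $(2d+2)^{k_*}\le C4^h\kappa^{(1+\delta)/2}$. Finally, at most $l+k_*+1$ calls are active at once, and each holds $O(m)$ states. ∎

Errors grow by only a constant factor at each step of this recursion.

LEMMA 3.6. *Suppose that every product and linear combination is computed with error at most $\eta$. Then a boundary solve for $Z_I$ with data $(a,b)$ has error at most $C^{h+k_*}\kappa\eta$. Its intermediate increments and loads have norm at most $C^{h+k_*}\kappa(|a|+|b|+\eta)$.*

*Proof.* Let $E_I[a]$ be the minimum of the sum of the forms $A_j$ over the stages outside $I$, given the values $a$ on $\partial I$. Taking the outside states to be zero shows that $E_I\preceq\mathrm{Id}$. Put $\hat Z_{I,k}=Z_{I,k}+E_I$. Since $S_I(0)+E_I$ is a Schur complement of $A$, Lemma 3.4 and (3.2) give

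$$\kappa^{-1}\mathrm{Id}\preceq\hat Z_{I,k}\preceq2\,\mathrm{Id},\qquad\|Z_{I,k}\|\le2,\qquad d^{-2}\hat Z_{I,k-1}\preceq\hat Z_{I,k}\preceq\hat Z_{I,k-1}. \tag{3.4}$$

For a child $I'$ of $I$, the lower bounds of Lemma 3.4 for the other children give

$$(T_{I',k}+E_{I'})[v_{\partial I'}]\le(W_{I,k}+E_I)[v]\le\hat Z_{I,k-1}[v]. \tag{3.5}$$

We measure increments in the energy norm of $\hat Z$ and loads in the dual norm. For $\hat Z=\hat Z_{I,k-1}$, the maps $G$, $\Delta$, and $\tilde\Delta$ of Lemma 3.3 have norm at most one between these spaces. Indeed, $G\hat ZG=G\preceq\hat Z^{-1}$ and $0\preceq\tilde\Delta\preceq\Delta\preceq\hat Z$.

The prescribed components are copied to the output of a solve. A computed pair is thus described by its defect $\xi=g-Zv$, and the error in $v$ is $-G\xi$. Let $\beta_{l,k}$ be the largest dual norm of a defect at height $l$ and index $k$. If $l=0$ or $k=0$, then $\beta_{l,k}\le C\sqrt\kappa\,\eta$.

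In a solve on a child with zero load, the error in $g_\partial$ is $\xi_\partial+X^T\xi_\Sigma$. Its inner product with any $a$ is $\xi^T(a,Xa)$, which is at most $\beta_{l-1,k}(T_{I',k}+E_{I'})[a]^{1/2}$. By (3.5), a product with $W_{I,k}$ has dual error at most $m\beta_{l-1,k}+C\sqrt\kappa\,\eta$.

Steps 1 and 2 of Lemma 3.3 combine a fixed number of maps of norm at most one, with fixed coefficients. The error $y'$ in $y$ is therefore at most $C(\beta_{l,k-1}+\beta_{l-1,k}+\sqrt\kappa\,\eta)$. If the solve in step 3 has defect $\xi$, the returned pair has defect $(\mathrm{Id}-\tilde\Delta G)(\xi-y')$, up to $C\sqrt\kappa\,\eta$. Passing to the dual norm of $\hat Z_{I,k}$ costs a factor $d$. Hence

$$\beta_{l,k}\le C(\beta_{l,k-1}+\beta_{l-1,k}+\sqrt\kappa\,\eta).$$

Induction and (3.4) give the error bound.

For the sizes, the exact output $v$ of the initial call has energy norm at most $\sqrt2|a|+\sqrt\kappa|b|$. Within any call, $v^0=v-G\tilde\Delta v$. By (3.4), (3.5), and the bounds on $G$, $\Delta$, and $\tilde\Delta$, energy norms grow by at most a constant factor from a call to its subcalls, apart from the errors just bounded. Converting to Euclidean norms finishes the proof. ∎

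## 4. Recursive minimization.

Give the root depth $1$, and let $w_i$ collect the coordinates (3.3) of the intervals of depth $i$, for $1\le i\le h$. Let $F(w_1,\dots,w_h)$ be the objective of the window problem. In this section, norms and derivatives of $F$ refer to the inner product in (3.3).

By Proposition 3.5, $|v|\le\sqrt\kappa\|w\|$ and

$$\alpha\,\mathrm{Id}\preceq\nabla^2F\preceq\mathrm{Id},\qquad\alpha=1/(2\chi). \tag{4.1}$$

The Hessian of $F$ is $L_0\kappa^{3/2}$-Lipschitz. By Lemma 2.4, the minimizer satisfies

$$\|w^*\|\le r_0:=2(m^{h/2}+4\chi\kappa)\rho.$$

Let $F_i(w_1,\dots,w_i)$ be the minimum of $F$ over the deeper blocks. Its Hessian is a Schur complement of $\nabla^2F$, so $F_i$ also satisfies (4.1). For $u=(w_1,\dots,w_{i-1})$, let $\zeta_i(u,b)$ be the solution $z$ of $\nabla_iF_i(u,z)=b$.

LEMMA 4.1. *We have $\|\zeta_i(u,b)\|\le(\|u\|+r_0+\|b\|)/\alpha$. The map $b\mapsto\zeta_i(u,b)$ is $\alpha^{-1}$-Lipschitz. With $\omega=L_0\kappa^{3/2}/\alpha^3$, for every $t>0$,*

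$$\Big\|\frac{t\,\zeta_i(u,b-g)+\zeta_i(u,b+tg)}{t+1}-\zeta_i(u,b)\Big\|\le\frac\omega2\,t\,\|g\|^2. \tag{4.2}$$

*Proof.* The first two claims follow from strong convexity and $\|\nabla_iF_i(u,0)\|\le\|u\|+r_0$.

The vector $\zeta_i(u,b)$ is the first block of the inverse of the gradient map of $F(u,\cdot)$, evaluated at $(b,0,\dots,0)$. The derivative of this inverse is an inverse Hessian, and it is $\omega$-Lipschitz. Expand both terms of (4.2) about $b$. The linear parts cancel, and the remainders sum to at most $\frac\omega2\|g\|^2(t+t^2)/(t+1)$. ∎

If $g$ is the residual of an iterate, that iterate equals $\zeta_i(u,b-g)$. In (4.2), an error in $\zeta_i(u,b+tg)$ is divided by $t+1$. A low-accuracy solution of the problem with load $b+tg$ can thus improve an iterate that is already very accurate.

Choose the least positive integers $\lambda,\nu,n$ such that

$$2^\lambda\ge6/\alpha,\qquad(1-\alpha)^\nu\le1/4,\qquad n^\delta\ge128.$$

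Put $r_i=2^{\lambda i}r_0$. Let $\sigma$ be the least integer with $2^\sigma\ge\max\{\omega r_h,\,r_h/r_0\}$, and put $p_0=n(\sigma+3)$. In the following routines, $a$ contains the increments at the ends of $I$, and the integer $p\ge1$ is a number of correct bits.

**SWEEP$(I,a,z,p)$.** Set $v_\partial=a$, $v_\Sigma=X_Ia+z$, $\psi=0$, and $p'=p+\lambda+2$. For each child $I'$, from left to right, put $a'=v_{\partial I'}$ and do the following.

- If $I'=[j,j+1]$, add $\nabla f_j(\bar x_{j:j+1}+a')$ to $\psi_{\partial I'}$.
- Otherwise compute $z'=\mathrm{MIN}(I',a',0,p')$ and $\psi'=\mathrm{SWEEP}(I',a',z',p')$. Add $\psi'_\partial+X_{I'}^T\psi'_\Sigma$ to $\psi_{\partial I'}$, and discard $z'$ and $\psi'$.

Return $\psi$.

**GRAD$(I,a,z,p)$.** Compute $\psi=\mathrm{SWEEP}(I,a,z,p)$, and return $Y_I\psi_\Sigma$.

**MIN$(I,a,b,p)$.** If $p\le p_0$, start from $z=0$. For each $q=1,\dots,p$, repeat $\nu$ times

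$$z\leftarrow z+b-\mathrm{GRAD}(I,a,z,q+\lambda). \tag{4.3}$$

If $p>p_0$, put $s=\lceil p/n\rceil$ and start from $z=\mathrm{MIN}(I,a,b,4s)$. For $q=4,\dots,n-1$, put $t=2^{(q-2)s}$ and compute

$$g=b-\mathrm{GRAD}(I,a,z,ns+\lambda),\qquad z'=\mathrm{MIN}(I,a,b+tg,4s),\qquad z\leftarrow\frac{tz+z'}{t+1}. \tag{4.4}$$

In either case, return $z$.

In the second case $\sigma+3\le s\le2p/n$, so $4s\le p/16$ and the recursion terminates. To solve the window problem, we call MIN at the root with $a=b=0$ and pass the result to a final SWEEP with the same $p$. The leaves reached directly by this sweep output $\bar x_j+v_j$ in order.

The control flow depends only on the depth and on $p$. All intervals of one depth therefore receive the same sequence of calls, and corresponding calls do not read each other's data. For the analysis, we merge corresponding calls into a single call, written $\mathrm{MIN}_i(u,b,p)$ or $\mathrm{GRAD}_i(u,z,p)$, where $u$ determines the end values.

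In this view, $\mathrm{GRAD}_i(u,z,p)$ sets $w_i=z$ and computes in turn

$$w_l=\mathrm{MIN}_l\big(w_{1:l-1},\,0,\,p+(l-i)(\lambda+2)\big),\qquad l=i+1,\dots,h. \tag{4.5}$$

It then returns $\nabla_iF(w)$. Indeed, by the chain rule, $\psi$ is the Euclidean gradient of the sum of the stage functions in $I$ with respect to $(v_\partial,v_\Sigma)$, with the deeper coordinates held fixed.

Call $u$ *admissible* if each of its blocks satisfies $\|w_l\|\le3r_l$. To cover inexact arithmetic, we allow a perturbation of norm at most $\tau$ in each of the following:

- each assignment and load in (4.3) and (4.4);
- each block $w_l$ used by a sweep;
- each returned gradient.

With $\bar p$ the largest precision argument that occurs, we assume

$$\tau\le\alpha2^{-\bar p}r_0/(20h). \tag{4.6}$$

PROPOSITION 4.2. *Let $u$ be admissible.*

(a) *If $\|z\|\le2r_i$, then $\mathrm{GRAD}_i(u,z,p)$ is within $2^{-p}r_i$ of $\nabla_iF_i(u,z)$.*

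(b) *If $\|b\|\le r_0/p$, then $\mathrm{MIN}_i(u,b,p)$ is within $2^{-p}r_i$ of $\zeta_i(u,b)$.*

(c) *The point $w$ produced by the final sweep satisfies $\|w-w^*\|\le2^{2-p}r_1/\alpha$.*

*Proof.* Admissibility gives $\|u\|\le4r_{i-1}$. For $\|b\|\le r_0$, Lemma 4.1 then gives $\|\zeta_i(u,b)\|\le6r_{i-1}/\alpha\le r_i$. Every $z$ within $r_i$ of $\zeta_i(u,b)$ thus has $\|z\|\le2r_i$, and it remains an admissible block after perturbation. We prove (a) and (b) by downward induction on $i$.

For (a), the calls (4.5) have admissible arguments by induction. Their errors $\epsilon_l=\|w_l-\zeta_l(w_{1:l-1},0)\|$ satisfy

$$\epsilon_l\le4^{-(l-i)}2^{-p}r_i+\tau.$$

We have $\nabla_iF_{l-1}(w_{1:l-1})=\nabla_iF_l(w_{1:l-1},\zeta_l(w_{1:l-1},0))$, and $\nabla F_l$ is $1$-Lipschitz. Telescoping over $l$ bounds the error in the gradient by $2^{-p}r_i/3+(h+1)\tau\le2^{-p}r_i$.

For (b), write $\zeta=\zeta_i(u,\cdot)$ and use induction on $p$. First let $p\le p_0$. By (4.1) and (a), a step (4.3) takes an error $e$ to at most

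$$(1-\alpha)e+2^{-q-\lambda}r_i+\tau\le(1-\alpha)e+\tfrac\alpha2\,2^{-q}r_i.$$

An error bounded by $2^{1-q}r_i$ stays within that bound, and after $\nu$ steps it is at most $2^{-q}r_i$. The initial error is at most $r_i$, so the claim follows.

Now let $p>p_0$. We show that the error before step $q$ of (4.4) is at most $2^{-qs}r_i$. For $q=4$ this is the induction hypothesis. Suppose that it holds for some $q\le n-1$. By (a), $g$ is within $\frac\alpha42^{-ns}r_i$ of the true residual $b-\nabla_iF_i(u,z)$. Consequently

$$\|g\|\le\tfrac54\,2^{-qs}r_i,\qquad\|z-\zeta(b-g)\|\le\tfrac14\,2^{-ns}r_i.$$

Since $r_i\le2^\sigma r_0$, $s\ge\sigma+3$, and $p\ge8s$, the perturbed load $b+tg$ has norm at most

$$r_0/p+2^{1-2s}r_i\le r_0/(8s)+2^{-s-2}r_0\le r_0/(4s).$$

The induction hypothesis thus gives $\|z'-\zeta(b+tg)\|\le2^{-4s}r_i+\tau/\alpha$. By (4.2), the new error is at most

$$\tfrac\omega2t\|g\|^2+\tfrac142^{-ns}r_i+\frac{2^{-4s}r_i}t+\frac{2\tau}\alpha\le\Big(2^{\sigma+1-s}+\tfrac14+2^{-s}+\tfrac1{10}\Big)2^{-(q+1)s}r_i.$$

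The bracket is less than one. After the last step, the error is at most $2^{-ns}r_i\le2^{-p}r_i$.

For (c), let $w^{(l)}$ have the computed first $l$ blocks and the optimal remaining ones. Then $w^{(0)}=w^*$ and $w^{(h)}=w$. The optimal completion is $\alpha^{-1}$-Lipschitz, so $\|w^{(l)}-w^{(l-1)}\|\le2\epsilon_l/\alpha$. Since $\sum_{l=1}^h\epsilon_l\le\frac432^{-p}r_1+h\tau\le2^{1-p}r_1$, the claim follows. ∎

The next lemma shows that each level of nesting costs only a constant factor, whatever the precision.

LEMMA 4.3. *There is a constant $C_*=C_*(\delta,\chi)$ such that solving the window problem with precision $p$ uses at most $C\,C_*^h\,2^{\delta\sigma}p^{1+\delta}$ merged calls of GRAD. At most $O(h+\log p)$ calls of the three routines are active at once, and $\bar p\le p+O(h)$.*

*Proof.* Put $\varphi(p)=p^{1+\delta}2^{\delta\min\{p,p_0\}/n}$. This function is increasing, and $\varphi(p+1)\le8\varphi(p)$. Moreover,

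$$\sum_{q\le p}\varphi(q)\le\frac{\varphi(p)}{1-2^{-\delta/n}}\quad(p\le p_0),\qquad n\varphi(4s)\le n(8/n)^{1+\delta}\varphi(p)\le\frac{\varphi(p)}2\quad(p>p_0).$$

We show that $\mathrm{MIN}_i$ with precision $p$ generates at most $C_*^{h-i+1}\varphi(p)$ calls of GRAD, nested ones included. The induction is ordered as in Proposition 4.2.

Let $c=8^{\lambda+2}$ and require $C_*\ge2c$. By (4.5), a call of $\mathrm{GRAD}_i$ with precision $p'$ accounts for at most

$$1+\sum_{l>i}C_*^{h-l+1}c^{\,l-i}\varphi(p')\le3c\,C_*^{h-i}\varphi(p')$$

calls. The counts for (4.3) and (4.4) are therefore at most

$$\frac{3c\,\nu\,8^\lambda}{1-2^{-\delta/n}}\,C_*^{h-i}\varphi(p)\qquad\text{and}\qquad\Big(\frac{C_*}2+3c\,n\,8^{n+\lambda}\Big)C_*^{h-i}\varphi(p),$$

respectively. A sufficiently large $C_*$ closes the induction. The final sweep counts as one more GRAD, and $\varphi(p)\le8\cdot2^{\delta\sigma}p^{1+\delta}$.

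Along a chain of active calls, the precision increases by at most $n+2\lambda+2$ per depth. This bounds $\bar p$. Every direct call of MIN by itself at least halves the precision, so a chain contains at most $\log_2p+h\log_2(n+2\lambda+3)$ such calls. It contains at most three other calls per depth. ∎

## 5. Storage, work, and stability analysis.

We first combine the preceding estimates under the global assumption.

THEOREM 5.1. *Let Assumption 2.2 hold, let $0<\delta\le1$ and $0<\epsilon\le1/2$, and define $K$ by (1.3). A deterministic algorithm outputs $\hat x_0,\dots,\hat x_N$ with $\max_j|\hat x_j-x_j^*|\le\epsilon\rho$. For a constant $C=C(\delta,\chi)$, it has the following properties.*

(a) *It stores at most $C\log K$ state vectors.*

(b) *It performs at most $CNK^{1+\delta}(1+L_0\rho)^\delta$ operations.*

(c) *The accuracy bound persists if every stage gradient, product, and linear combination has an arbitrary error of norm at most $\epsilon K^{-C}\rho$. All increments, loads, and gradients that occur have norm at most $K^C(\rho+g_{\max})$, where $g_{\max}$ is the largest norm of an evaluated stage gradient.*

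*Proof.* Choose $m$ so that $m^\delta\ge2^{\lambda+1}C_*(8d+8)$. Let $h$ be the least integer with $m^h\ge\min\{N+2,3\ell\}$, where $\ell$ is as in Lemma 2.4. Then $m^h\le CK^2$, and both $h$ and $k_*$ are $O(\log K)$.

If $N+2\le3\ell$, use one window with both ends in the padding. Its solution is $x^*$. Otherwise, process overlapping windows from left to right, and retain only states at distance at least $\ell$ from the ends. In either case the windows have total length $O(N)$, and truncation contributes at most $\epsilon\rho/2$ to the error.

On each window, take the least $p$ with $\sqrt\kappa\,2^{2-p}r_1/\alpha\le\epsilon\rho/2$. Then $p=\log_2(1/\epsilon)+O(\log K)$, and Proposition 4.2(c) gives the stated accuracy.

Every active call holds $O(m)$ states, including the values of $\bar x$, which are regenerated as in Proposition 3.5. Part (a) follows from that proposition and Lemma 4.3.

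For (b), a merged call of GRAD causes at most one SWEEP and $O(1)$ boundary solves on each interval, apart from the calls of GRAD nested within it. The vector operations of MIN can be charged to its calls of GRAD. The lengths of the nonleaf intervals sum to $hm^h$. The work per stage of a window is thus at most

$$C\,h\,\big(C_*(8d+8)\big)^h\,2^{\delta\sigma}\,(\sqrt\kappa\,p)^{1+\delta}. \tag{5.1}$$

The definitions give $\sqrt\kappa\,p\le CK\log K$ and

$$2^\sigma\le C2^{\lambda h}m^{h/2}\kappa^{5/2}(1+L_0\rho)\le C2^{\lambda h}K^6(1+L_0\rho).$$

The choice of $m$ gives $h\big(2^\lambda C_*(8d+8)\big)^h\le m^{\delta h}\le CK^{2\delta}$. Hence (5.1) is at most $CK^{1+10\delta}(1+L_0\rho)^\delta$. Running the construction with $\delta/10$ proves (b).

For (c), suppose that the errors have norm at most $\eta$. By Lemma 3.6, each product with $X_I$, $X_I^T$, or $Y_I$ has error at most $K^C\eta$. Since $Y_I^{-1}\preceq2\,\mathrm{Id}$, the norm (3.3) is at most $\sqrt2$ times the Euclidean norm of $w$.

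An error in forming $v_\Sigma$ is equivalent to a perturbation of $w_I$. An error $\xi$ in a contribution to $\psi$ acts on the returned gradient as if the linear term $\xi^Tv$ had been added to $\Gamma$. It therefore changes that gradient by at most $\sqrt\kappa|\xi|$. There are $O(m^h)$ intervals, so the perturbation model of Section 4 holds with $\tau\le K^C\eta$. Since $2^{-\bar p}\ge\epsilon K^{-C}$, condition (4.6) holds for $\eta\le\epsilon K^{-C}\rho$ after enlarging $C$.

The bounds on iterates and loads follow from the proof of Proposition 4.2. To bound $\psi$, extend end values $a$ into an interval with all its coordinates $w$ equal to zero. Telescoping (3.1) shows that the stage forms in the interval sum to at most $T[a]\le|a|^2$. The extension, continued by zero, therefore has norm at most $\sqrt{2\kappa}\,|a|$. By duality, $|\psi|\le K^C(g_{\max}+\eta)$. Lemma 3.6 bounds the remaining vectors. ∎

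Our main result follows.

THEOREM 5.2. *Let Assumption 2.1 hold, let $0<\delta\le1$ and $0<\epsilon\le1/2$, and put $K=\sqrt\kappa\log_2(2/\epsilon)$. A deterministic algorithm outputs $\hat x_0,\dots,\hat x_N$ with*

$$\max_j\|\hat x_{j:j+1}-x^*_{j:j+1}\|_j\le\epsilon r.$$

*It stores at most $C\log K$ state vectors and performs at most $CNK^{1+\delta}$ operations. The constant $C$ depends only on $\delta$ and $Lr$. Theorem 5.1(c) holds with $r$ in place of $\rho$ and with the $\nabla\tilde f_j$ of Lemma 2.3 as the stage gradients.*

*Proof.* Apply Theorem 5.1 to the functions of Lemma 2.3, with tolerance $\epsilon/(2\sqrt\kappa)$ and exponent $\delta/3$. Each state then has error at most $\epsilon r/2$, which gives the accuracy claim because $D_j\preceq\mathrm{Id}$. The change of tolerance multiplies $K$ by $O(\log K)$, and $1+L_0\rho\le C\sqrt\kappa\le CK$. The bounds follow. ∎

The first corollary shows that a first guess within a fixed fraction of the usual Newton radius suffices. The distance is measured at each time separately, so the radius has no explicit dependence on $N$.

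COROLLARY 5.3. *Let $x^*$ be stationary, with $\nabla^2\Gamma(x^*)\succeq\mu\,\mathrm{Id}$ for some $\mu>0$ and $\|\nabla^2f_j(x^*_{j:j+1})\|\le\beta$. Suppose that $\nabla^2f_j$ is $L_1$-Lipschitz within distance $\mu/(4L_1)$ of $x^*_{j:j+1}$, and that $\max_j|\bar x_j-x_j^*|\le\mu/(17L_1)$. Then all states can be computed to accuracy $\epsilon\mu/L_1$ within the bounds of Theorem 5.2, with $\kappa=1+4\beta/\mu$ and with $C$ depending only on $\delta$.*

*Proof.* Take $D_j=(\mu/4)\mathrm{Id}$, and let $r$ correspond to the Euclidean radius $\mu/(12L_1)$. Part (d) of Assumption 2.1 holds because $\sqrt2/17<1/12$. Every point of $\mathcal B_j$ is within $\mu/(4L_1)$ of $x^*_{j:j+1}$. Thus (b) holds with $Lr=1/3$, and

$$\sum_j\nabla^2f_j(\xi_j)\succeq\tfrac\mu2\mathrm{Id}\succeq\sum_jD_j.$$

Dividing $\Gamma$ and the $D_j$ by $\beta+\mu/4$ gives (a). ∎

The output of one run can also serve as the first guess of another without being stored. The method can therefore leave the initial tube by continuation, for example by introducing the observations gradually. Here we count Hessian products along each intermediate guess as operations, and we assume exact arithmetic.

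COROLLARY 5.4. *Let $\Gamma^1,\dots,\Gamma^S$ be sums of stage functions with stationary points $x^1,\dots,x^S$, and put $x^0=\bar x$ and $A=\nabla^2\Gamma^1(\bar x)$. Suppose that, for every $s$ and every first guess $x$ with $\max_j\|x_{j:j+1}-x^{s-1}_{j:j+1}\|_j\le r/2$, Assumption 2.1 holds for $(\Gamma^s,x^s)$ with common $D_j,\kappa,r,L$, and*

$$\chi_0^{-1}A\preceq\nabla^2\Gamma^s(x)\preceq\chi_0A.$$

*Then $x^S$ can be computed to accuracy $\epsilon r$ in every stage norm with $C\log(NK)$ stored states and $C(NK)^{1+\delta}$ operations, where $C=C(\delta,S,Lr,\chi_0)$.*

*Proof.* Use a single window containing the horizon, and use the preconditioner built from $A$ in every run. Run $s$ applies Lemma 2.3 about the preceding output $\hat x^{s-1}$, where $\hat x^0=\bar x$. Its tolerance is $1/2$ for $s<S$ and $\epsilon$ for $s=S$. After scaling, its objective satisfies Assumption 2.2 with the matrix $A$, the original $\bar x$, and $\rho=S\sqrt\kappa\,r$. The trajectory $\hat x^{s-1}$ is needed only for stage gradients.

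Each call in run $s$ carries the values of $\hat x^1,\dots,\hat x^{s-1}$ at the ends of its interval. A SWEEP regenerates their values at its checkpoints, in that order. For each earlier run, it repeats the call of MIN that supplied that run's final sweep on the same interval. Determinism ensures that the same values result. Both the stack depth and the storage per call grow by a factor $O(S)$.

Let $t_0m^l$ bound the cost of a boundary solve at height $l$. Let $t_sm^l$ bound the cost of a call at height $l$ in run $s$, and let $n_s$ be the bound of Lemma 4.3 for that run. We may take

$$t_s\le Ch\,n_s\,(t_0+\dots+t_{s-1}).$$

The estimates for (5.1), now with $m^h=O(N)$, give $t_0\le CN^\delta\kappa^{(1+\delta)/2}$ and $hn_s\le C(N\kappa)^{4\delta}$ for $s<S$. For $s=S$ there is an additional factor $\log_2^{1+\delta}(2/\epsilon)$. Multiplying these bounds and replacing $\delta$ by $\delta/(10S)$ proves the claim. ∎

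**Discussion.** Under Assumptions 3.4–3.6 of [19], Proposition 3.7 and Lemma 3.9 of that paper bound $\mu$ and $\beta$ uniformly in $N$. Suppose in addition that the second derivatives of the $M_j$ are uniformly Lipschitz and that the first guess is as in Corollary 5.3. The storage is then $O(\log\log(1/\epsilon))$ states as $\epsilon\to0$, for every horizon, and the work is $O(N\log^{1+\delta}(1/\epsilon))$.

The freedom to choose $D_j$ matters when $N$ is large because the time step is small. Suppose that $M_j(x)=U_jx+\Delta t\,V_j(x)$ with bounded linear maps $U_j$, and that $Q_j=\Delta t\,Q$ and $R_j=R/\Delta t$. Apart from the quadratic background term, $f_j$ is $\Delta t$ times a function of $x_j$ and $(x_{j+1}-U_jx_j)/\Delta t$. Take

$$D_j[v]=\mu\,\Delta t\,\big(|v_j|^2+|v_{j+1}-U_jv_j|^2/\Delta t^2\big).$$

Consider a tube of fixed radius in these two variables on which the second and third derivatives of that function are uniformly bounded. Then $Lr$ is independent of $\Delta t$, and $\kappa=O(\Delta t^{-2})$. If parts (c) and (d) of Assumption 2.1 hold with a fixed $\mu$, the storage at fixed $\epsilon$ is $O(\log(1/\Delta t))$. A window of fixed physical duration holds order $1/\Delta t$ states.

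The exponent of $K$ in the work cannot be reduced below one in a bound that is independent of $J$. Assumption 2.1 allows $N$ uncoupled quadratic stages. For large $J$ and $\kappa$ and small $\epsilon$, a deterministic method needs order $K$ products for each of them in the worst case [14]; see also [17].

## 6. Conclusions.

Model error makes every state of the trajectory an unknown, but it does not force these unknowns to be stored. On a tube of strong convexity around a regenerable first guess, and with Lipschitz second derivatives, the nonlinear weakly constrained problem can be solved with logarithmically many checkpoints. The work exceeds the worst-case cost of optimal full-memory gradient methods by an arbitrarily small power of $K$. The required arithmetic accuracy does not deteriorate with the horizon.

The result is a complexity theorem. Our constants grow very rapidly as $\delta$ decreases, and we have not tested the method numerically. It finds the local minimizer selected by the first guess, or by a fixed number of continuation steps, and it does not address global optimization. It also reads the observations many times. We do not know whether the logarithmic storage is necessary for nonlinear models at this level of work, or whether the factor $K^\delta$ can be replaced by a power of $\log K$.
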